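# Minimizing worst-case travel time in consistent acyclic time-dependent networks with imposed waits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a consistent time-dependent network with continuous piecewise linear travel times, a traveler who may wait for a total time $W$ can minimize the travel time in polynomial time. We ask what happens when the same waits are imposed by an adversary, and we answer for acyclic networks. If the traveler may reroute after each wait, deciding whether a deadline can be guaranteed is PSPACE-complete, even when the whole network has a single breakpoint before the deadline. The problem is polynomial if the travel times are concave up to the deadline. If the path is fixed in advance, the problem is NP-complete, even with no breakpoint before the deadline. For approximation, rerouting is the easier model: the largest tolerable $W$ admits a fully polynomial approximation scheme. For a fixed path on a network with $n$ nodes, it can be approximated within $n$, but not within $n^{1-\varepsilon}$ unless P = NP.

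**keywords:** Time-dependent networks; Robust shortest paths; Rerouting; PSPACE-completeness; Breakpoint; Wait.

## 1 Introduction

This article studies a time-dependent shortest path problem in which the traveler does not control the waits. The network is an acyclic directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs. Travel times are continuous, piecewise linear and *consistent*: a later departure never yields an earlier arrival. On the way from $o$ to $d$, the traveler may be held at any node, and knows only that these waits add up to at most $W$. The aim is to minimize the worst-case time spent on the arcs.

Omer and Poss [12] proved that the problem is polynomial when the traveler chooses the waits. Many waits are not chosen, however. Loading, inspections and repairs are examples, and it is often easier to bound their total than to predict where they occur. With constant travel times, their location is irrelevant. With time-dependent ones, a wait can be absorbed by a clearing traffic jam, or it can push the vehicle into the next one. We ask whether a single global bound still makes the problem tractable, and whether the breakpoints still govern its complexity.

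### 1.1 Context and previous works

Earliest arrival times in consistent networks are computed by classical shortest path algorithms [13]. Foschini et al. [5] showed that the arrival time can have $n^{\Theta(\log n)}$ breakpoints as a function of the departure time, although the best departure time is found in polynomial time. When the traveler chooses the waits, the problem is NP-hard with bounds at the nodes [11] and polynomial with one global bound [9, 12]. The algorithm of [12] rests on the concavity of the optimal travel time between a few values of the waiting budget, at most one per breakpoint of the input.

Budgets of uncertainty were introduced by Bertsimas and Sim [2]. They have been applied to shortest paths with time windows, which become strongly NP-hard [14], and to routing problems [1], including time-dependent ones [10]. These works fix the routes in advance.

The closest models concern timetable networks in which a bounded number of connections are each delayed by a given amount. There, Füchsle et al. proved that choosing a robust route is NP-complete [6]. They also proved that rerouting is polynomial, and becomes PSPACE-complete if no node may be visited twice [7]. Both papers mention an overall delay budget in their conclusions, without studying it. Depian et al. [3] obtained PSPACE-completeness when delays are announced before boarding. In both PSPACE-hardness proofs, the state of the game contains a set, of visited nodes or of delayed arcs, that is tested on a return to an earlier part of the network. Our networks are acyclic, and the state is only a node, a time and a remaining budget.

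Our hardness proof borrows two ideas from the work of Fearnley et al. [4] on one-clock priced timed games. Truth assignments are laid out along a real parameter, and quantifiers are evaluated with slowly decaying linear pieces. In their games both players choose arcs, so both the minimum and the maximum of two value functions are available, and their construction uses both. Our adversary never chooses an arc, so we need another way to generate exponentially many breakpoints.

### 1.2 Definitions and notations

We use the travel time model of [12]. Each arc $e$ has a positive, continuous, piecewise linear function $C_e$ on $[0,\infty)$, with a constant last piece. All data are rational and written in binary. We write $F_e(t)=t+C_e(t)$.

**Assumption 1** (Consistency)**.** *Every slope of every $C_e$ is at least $-1$. Equivalently, every $F_e$ is non-decreasing.*

We suppose that every node can reach $d$. Parallel arcs are allowed for convenience; they can be subdivided with a final arc of constant travel time.

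The traveler is at $o$ at time $0$. For an $o$–$d$ path $p$ and a vector $\mathrm w\ge0$ of waits at its nodes, $C(p,\mathrm w)$ is the time spent on the arcs. Any unused budget is spent at $d$, so the trip *ends* at time $W+C(p,\mathrm w)$. A bound on the travel time is therefore the same as a deadline $D$ on the end of the trip.

In the first problem, the path is chosen before the waits. Given $W$ and $D$, decide whether
$$
W+\min_p\ \max\Big\{C(p,\mathrm w):\ \mathrm w\ge0,\ \textstyle\sum_i\mathrm w_i\le W\Big\}\le D. \tag{FIX}
$$

In the second problem, the adversary imposes a wait at the current node, and the traveler then chooses the next arc. Let $E_v(t,\omega)$ be the end time that can be guaranteed on reaching $v$ at time $t$ with remaining budget $\omega$. Then
$$
E_d(t,\omega)=t+\omega,\qquad E_v(t,\omega)=\max_{0\le w\le\omega}\ \min_{e=(v,u)\in A}E_u\big(F_e(t+w),\,\omega-w\big). \tag{1}
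$$
The adaptive problem is to decide whether
$$
E_o(0,W)\le D. \tag{ADA}
$$

Suppose that $D$ can be met without waits. The *tolerances* $W^{\rm fix}$ and $W^{\rm ada}$ are the largest budgets for which FIX and ADA have a positive answer. The tolerance of a path is that of the network reduced to this path.

### 1.3 Contributions

Our main result describes the adaptive problem.

**Theorem 1.** *On consistent acyclic networks, the following hold.*

1. ADA *is PSPACE-complete. For every fixed $\rho>0$, it remains so when out-degrees are at most two, all slopes lie in $[-\rho,\rho]$, and the functions $C_e$ have altogether one breakpoint in $(0,D)$.*
2. ADA *is solvable in polynomial time if every $C_e$ is concave on $[0,D]$.*
3. *For $\varepsilon\in(0,1)$, a rerouting strategy that tolerates the budget $(1-\varepsilon)W^{\rm ada}$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

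For chosen waits, the running time of [12] grows linearly with the number of breakpoints. For imposed waits, one convex breakpoint separates P from PSPACE-completeness. The reduction uses numbers with polynomially many bits, which is compatible with item 3.

Fixed paths behave differently.

**Theorem 2.** *On consistent acyclic networks, the following hold.*

1. FIX *is NP-complete, even if every $C_e$ is affine on $[0,D]$.*
2. *A path with tolerance at least $W^{\rm fix}/n$ can be found in polynomial time. For every fixed $\varepsilon\in(0,1)$, finding one with tolerance at least $W^{\rm fix}/n^{1-\varepsilon}$ is NP-hard.*

**Remark 1.** Theorem 2 also holds for networks with cycles, since by consistency deleting a cycle from a route never lowers its tolerance. Theorem 1 holds for such networks if the number of arcs in a trip is bounded by a number given in unary, by unrolling the network into layers. For rerouting with cycles and no such bound, we prove only PSPACE-hardness.

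### 1.4 Outline

Section 2 reduces (1) to recurrences in one variable. Section 3 proves Theorem 2. Section 4 gives the two algorithms of Theorem 1, and Section 5 proves PSPACE-completeness. Three technical proofs are placed in the appendices.

## 2 Preliminaries

By induction in reverse topological order, each $E_v$ is continuous and non-decreasing in both arguments. The region $\{E_v\le D\}$ can thus be described by a largest budget for each time, or by a latest time for each budget. We use both descriptions.

Set $B_d(t)=\max\{0,D-t\}$ and, for $v\neq d$,
$$
\bar B_v(t)=\max_{e=(v,u)}B_u(F_e(t)),\qquad B_v(t)=\min_{w\ge0}\{w+\bar B_v(t+w)\}. \tag{2}
$$
These functions are continuous and non-negative, and they vanish on $[D,\infty)$.

**Proposition 1.** *For $t\ge0$ and $\omega>0$, we have $E_v(t,\omega)\le D$ if and only if $\omega\le B_v(t)$.*

*Proof.* The claim is clear at $d$. By continuity, the maximum in (1) equals the supremum over $w<\omega$. By induction, $E_v(t,\omega)\le D$ is then equivalent to $\omega-w\le\bar B_v(t+w)$ for all $w\in[0,\omega)$. This inequality holds trivially for $w\ge\omega$, and (2) gives the claim. □

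A *backward map* of $e$ is a map $F_e^{\leftarrow}:[-\infty,D]\to[-\infty,D]$ such that
$$
F_e(t)\le y\iff t\le F_e^{\leftarrow}(y)\qquad\text{for all }t\ge0,\ y\le D .
$$
The *canonical* one is $\max\{t\ge0:F_e(t)\le y\}$, with $\max\emptyset=-\infty$. Given backward maps, set $L_d(\omega)=D-\omega$ and, for $v\ne d$,
$$
\bar L_v(\omega)=\max_{e=(v,u)}F_e^{\leftarrow}(L_u(\omega)),\qquad L_v(\omega)=\inf_{0\le y\le\omega}\{\bar L_v(y)-(\omega-y)\}. \tag{3}
$$

**Proposition 2.** *For $t,\omega\ge0$, we have $E_v(t,\omega)\le D$ if and only if $t\le L_v(\omega)$.*

*Proof.* The claim is clear at $d$. By induction, $E_v(t,\omega)\le D$ means that $t+w\le\bar L_v(\omega-w)$ for all $w\in[0,\omega]$. Put $y=\omega-w$. □

**Remark 2.** We sometimes specify an arc by an increasing piecewise linear bijection $F$ of $\mathbb R$ with $F(t)>t$ on $[0,D]$. Its travel time is then $F(t)-t$ on $[0,D]$ and is constant afterwards. Since $F(D)>D$, a trip meets the deadline if and only if it does so when computed with $F$ itself. Moreover, $F^{-1}$ is a backward map.

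We also use continued fractions [15]: a rational number of known polynomial encoding length can be recovered in polynomial time from an approximation with polynomially many correct bits.

## 3 Fixing the path in advance

On a single path, the breakpoint arguments of [5, 9, 12] carry over to imposed waits.

**Proposition 3.** *The tolerance of a given path can be computed in polynomial time. Hence* FIX *is in NP.*

*Proof.* Let the arcs be $e_1,\dots,e_k$, and number the nodes $1,\dots,k+1$. Set $S_{k+1}=\{0,D\}$. Let $S_i$ consist of $0$, $D$, the breakpoints of $C_{e_i}$ in $[0,D]$, and each point of $[0,D]$ that is the unique preimage under $F_{e_i}$ of a point of $S_{i+1}$. These sets have polynomial cardinality and encoding length.

We claim that $B_i$ is concave between consecutive points of $S_i$. On such an interval, $F_{e_i}$ is affine, and its image has no point of $S_{i+1}$ in its interior. By induction, $\bar B_i$ is concave there. A concave function attains its minimum at an endpoint, so
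$$
B_i(t)=\min\Big\{\bar B_i(t),\ \min_{s\in S_i,\ s\ge t}\big(s-t+\bar B_i(s)\big)\Big\}\qquad(0\le t\le D). \tag{4}
$$
The claim follows.

We tabulate $\bar B_i$ on $S_i$ for $i=k,\dots,1$. Given the tables, (4) evaluates $B_i$ with a single recursive call to $B_{i+1}$. Each value is a sum of at most $k+1$ differences of times, and each of these times is the image of a point of some $S_j$ under at most $k$ maps $F_e$. All numbers therefore have polynomial length. The tolerance is $B_1(0)$ by Proposition 1. □

**Proposition 4.** FIX *is NP-hard when every $C_e$ is affine on $[0,D]$.*

*Proof.* We reduce from SUBSET PRODUCT [8]. It asks whether some subfamily of the positive integers $\gamma_1,\dots,\gamma_N$ has a given product $\Gamma$. Take nodes $o=0,1,\dots,N,d$, and set
$$
\theta_0=1,\quad \theta_j=\gamma_j\theta_{j-1}+1,\quad \theta_d=\theta_N+\Gamma,\quad D=\theta_d+1,\quad W=2 .
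$$
Join $j-1$ to $j$ by two arcs, with $F(t)=\gamma_jt+1$ and $F(t)=t+\theta_j-\theta_{j-1}$. Join $N$ to $d$ with $F(t)=\theta_d+(t-\theta_N)/\Gamma$. The last travel time is at least $1/\Gamma$ on $[0,D]$, so Remark 2 applies.

Call $t-\theta_v$ the *position* at node $v$ and time $t$. It starts at $-1$ and must end at most at $1$. The three kinds of arcs multiply it by $\gamma_j$, $1$ and $1/\Gamma$ respectively.

Let $\pi$ be the product of these factors along a path. A unit of waiting raises the final position by $\pi$ if spent at $o$, by at most $\pi$ at nodes $1,\dots,N$, and by $1$ at $d$. The worst final position is thus
$$
-\pi+2\max\{\pi,1\}=1+|\pi-1|,
$$
which is at most $1$ exactly when $\pi=1$. □

We turn to approximation. Let $\mathcal E(\delta)$ be the earliest end time when a wait $\delta$ is imposed at every visited node, including $o$ and $d$. This function is continuous and increasing. When $\mathcal E(0)\le D$, there is a unique $\delta^*\in[0,D]$ with $\mathcal E(\delta^*)=D$.

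**Proposition 5.** *We have $\delta^*\le W^{\rm fix}\le W^{\rm ada}\le n\delta^*$. The number $\delta^*$ and a path with tolerance at least $\delta^*$ can be computed in polynomial time.*

*Proof.* Under the budget $\delta^*$, no wait exceeds $\delta^*$. By consistency, a path attaining $\mathcal E(\delta^*)$ tolerates this budget. The middle inequality holds because following a fixed path is a rerouting strategy. If $W>n\delta^*$, the adversary can impose at least $W/n$ at every visited node, and the trip ends no earlier than $\mathcal E(W/n)>D$.

One shortest path computation evaluates $\mathcal E$. The root $\delta^*$ solves a linear equation obtained by composing fewer than $n$ affine pieces, so it has polynomial length. Bisection and continued fractions find it. □

**Proposition 6.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to find a path with tolerance at least $W^{\rm fix}/n^{1-\varepsilon}$.*

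*Proof.* The reduction is given in Appendix A. □

Propositions 3 to 6 prove Theorem 2.

## 4 Polynomial algorithms for rerouting

With concave travel times, the adversary needs only one threshold per node: it spends whatever part of its budget exceeds that threshold.

**Proposition 7.** ADA *is solvable in polynomial time if every $C_e$ is concave on $[0,D]$.*

*Proof.* We first choose backward maps that are finite, increasing, convex and piecewise linear. If $F_e(0)>D$, take $y\mapsto y-F_e(0)$. Otherwise, concavity and $F_e(D)>D$ imply that $F_e$ increases strictly until it exceeds $D$. In that case, extend its first piece to negative times and take the inverse.

Suppose that $L_u$ is convex on $[0,W]$ for every successor $u$ of $v$. Then $f_v(y)=\bar L_v(y)+y$ is convex. Let $\omega_v$ be its smallest minimizer on $[0,W]$, and let $\mu_v=f_v(\omega_v)$. By (3),
$$
L_v(\omega)=\begin{cases}\bar L_v(\omega)&\text{if }\omega\le\omega_v,\\ \mu_v-\omega&\text{if }\omega\ge\omega_v.\end{cases} \tag{5}
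$$
Thus $L_v$ is convex as well. We put $\mu_d=D$.

We next bound the encoding lengths. Unrolling (5) shows that each affine piece of $f_v$ has the form $y\mapsto\alpha(\mu_u-y)+\beta+y$. Here $u$ is a proper descendant of $v$, and $z\mapsto\alpha z+\beta$ is a composition of fewer than $n$ pieces of backward maps. The point $\omega_v$ is $0$, $W$, or the crossing of two such pieces with different slopes.

Hence $\omega_v$ and $\mu_v$ are affine functions of at most two numbers $\mu_u$, and the lengths of the coefficients are bounded by one polynomial in the input size. So $\mu$ solves a triangular linear system with unit diagonal and polynomial encoding length. Cramer's rule gives an a priori polynomial bound on the lengths of all $\mu_v$, and then of all $\omega_v$.

We process the nodes in reverse topological order. Once the descendants of $v$ are processed, (5) evaluates $f_v$ at a point in one backward pass. For $y_1<y_2$, we have $\omega_v\le y_2$ if $f_v(y_1)\le f_v(y_2)$, and $\omega_v\ge y_1$ otherwise. Ternary search followed by continued fractions therefore finds $\omega_v$, and one more evaluation gives $\mu_v$. Finally, we test whether $L_o(W)\ge0$. □

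For general travel times, Algorithm 1 restricts (3) to a grid of budgets. It uses the canonical backward maps.

> **input:** $\varepsilon\in(0,1)$ and an instance whose deadline can be met without waits
>
> 1. compute $\delta^*$; **if** $\delta^*=0$ **then return** $0$
> 2. $\delta\leftarrow\varepsilon\delta^*/n$, and $\lambda_v(-1)\leftarrow+\infty$ for all $v$
> 3. **for** $j=0,1,2,\dots$ **do** steps 4–6
> 4. $\quad\lambda_d(j)\leftarrow D-j\delta$
> 5. $\quad$**for** $v\neq d$ in reverse topological order **do** $\lambda_v(j)\leftarrow\min\big\{\lambda_v(j-1)-\delta,\ \max_{e=(v,u)}F_e^{\leftarrow}(\lambda_u(j))\big\}$
> 6. $\quad$**if** $\lambda_o(j)<0$ **then return** $(j-n)\delta$
>
> **Algorithm 1:** Approximating $W^{\rm ada}$.

**Proposition 8.** *Algorithm 1 returns a budget in $[(1-\varepsilon)W^{\rm ada},W^{\rm ada}]$, and yields a strategy that tolerates this budget. After step 1, it evaluates backward maps $\mathcal O(mn^2/\varepsilon)$ times, on numbers of polynomial length.*

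*Proof.* Proposition 5 settles the case $\delta^*=0$, so let $\delta^*>0$.

Suppose that $\lambda_o(j)\ge0$ with $j\ge n-1$. We give a strategy that tolerates the budget $(j-n+1)\delta$. The traveler keeps a counter, initially $j$, and subtracts $\lceil w/\delta\rceil$ from it after each wait $w$. At most $n-1$ waits precede the arrival at $d$. Hence $\delta$ times the counter is always at least the remaining budget.

We maintain the invariant that a node $v$ is reached at a time $t\le\lambda_v(i)$, where $i$ is the counter. If a wait $w$ lowers the counter to $i'$, step 5 gives
$$
t+w\le\lambda_v(i)+(i-i')\delta\le\lambda_v(i')\le\max_{e=(v,u)}F_e^{\leftarrow}(\lambda_u(i')).
$$
Taking an arc that attains the maximum preserves the invariant. At $d$, the invariant shows that the deadline is met.

It follows that $(j-n+1)\delta\le W^{\rm ada}\le n\delta^*$, so the loop has $\mathcal O(n^2/\varepsilon)$ iterations.

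Conversely, step 5 is (3) with the infimum restricted to multiples of $\delta$. The canonical maps are non-decreasing, so $\lambda_v(j)\ge L_v(j\delta)$. At the last iteration we thus have $j\delta>W^{\rm ada}$, and
$$
(j-n)\delta>W^{\rm ada}-\varepsilon\delta^*\ge(1-\varepsilon)W^{\rm ada}>0.
$$
The strategy above, started with counter $j-1$, tolerates this budget.

Finally, each finite entry of the table is obtained from $D$ by applying fewer than $n$ backward maps and subtracting multiples of $\delta$. This bounds its length. □

## 5 Building a hard network from one breakpoint

We begin with the upper bound.

**Proposition 9.** ADA *is in PSPACE.*

*Proof.* The argument is given in Appendix C. □

For the lower bound, we view the network as a program that operates on functions of the remaining budget. For $h:[0,W]\to\mathbb R$ and $s\in[0,1]$, let
$$
\Phi_sh(x)=\max_{0\le y\le x}\{h(y)-s(x-y)\}.
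$$

**Definition 1.** A *program* is a sequence $h_1,\dots,h_q$ of functions on $[0,W]$. The first is $h_1(x)=\max\{-x,x-W\}$. Each later $h_j$ is given by one of the following instructions, with rational constants and $i,i'<j$:

- an affine function with slope in $[-1,1]$;
- $\min\{h_i+c,\ h_{i'}+c'\}$;
- $\Phi_sh_i$, with $s\in[0,1]$.

A minimum is a choice of the traveler, and $\Phi_s$ is a choice of the adversary. Only $h_1$ requires a breakpoint.

**Lemma 1.** *Given a program of length $q$ and a rational $\rho\in(0,1]$, one can build in polynomial time an instance of* ADA *with budget $W$ and at most $2q+2$ nodes, obeying the restrictions of Theorem 1.1, whose answer is positive if and only if $h_q(W)\le0$. Moreover, there are constants $\xi>0$ and $\theta_j$, and nodes $j=1,\dots,q$, such that*
$$
L_j(\omega)=\theta_j-(1+\xi)\omega-\xi h_j(\omega)>0\qquad(0\le\omega\le W).
$$

*Proof.* The network is described in Appendix B. □

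We now multiply the breakpoint of $h_1$. All intervals below have positive length and lie in $[0,W]$. For an integer $k\ge1$ and an interval $J=[l,r]$, define the *notch*
$$
\nu^k_J(x)=\min\big\{0,\ \max\{(l-x)/k,\ x-r\}\big\}.
$$
For a family $\mathcal J$ of intervals with disjoint interiors, let $\nu^k_{\mathcal J}=\min_{J\in\mathcal J}\nu^k_J$. Note that $h_1=\nu^1_{[0,W]}$. The *$k$-window* of $[l,l+\ell]$ is
$$
\Big[l+\tfrac{k}{k+1}\ell,\ \ l+\tfrac{k+1}{k+2}\ell\Big].
$$

**Lemma 2.** *Let $\mathcal J$ consist of intervals of equal length with disjoint interiors. Let $a,b$ be such that $[l+a,r-b]$ lies in the $k$-window of $[l,r]$ for each $[l,r]\in\mathcal J$, and let $\mathcal J'$ be the family of these subintervals. Then $\nu^{k+1}_{\mathcal J'}$ is obtained from $\nu^k_{\mathcal J}$ and the zero function by three instructions.*

*Proof.* We use two operations.

*Raising.* For $c\ge0$, taking $\min\{0,\nu^k_{\mathcal J}+c\}$ replaces each $[l,r]$ by $[l+kc,r-c]$ and keeps $k$. This is immediate from the definition.

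*Flattening.* We have $\Phi_{1/(k+1)}\nu^k_{\mathcal J}=\nu^{k+1}_{\mathcal J}$. Indeed, $\nu^{k+1}_{\mathcal J}$ dominates $\nu^k_{\mathcal J}$, and it is fixed by $\Phi_{1/(k+1)}$ because its slopes are at least $-1/(k+1)$. This gives "$\le$". For "$\ge$", take $y=l$ and $y=x$ when $x\in[l,r]\in\mathcal J$, and take $y=x$ elsewhere.

Let $\ell$ be the common length. The window condition gives
$$
\tfrac{k}{k+1}\ell\le a\le\tfrac{k+1}{k+2}\ell\qquad\text{and}\qquad\tfrac{1}{k+2}\ell\le b\le\tfrac1{k+1}\ell .
$$
Hence $c_1=(k+1)b-a$ and $c_2=a-kb$ are non-negative. Raise by $c_1$, flatten, and raise by $c_2$. Each left endpoint moves by $kc_1+(k+1)c_2=a$, and each right endpoint by $c_1+c_2=b$. □

Fix $N\ge1$ and set
$$
\ell_N=2,\qquad \ell_{k-1}=2(k+1)(k+2)\,\ell_k,\qquad W=\ell_0 .
$$
We attach intervals to binary words. The empty word receives $[0,W]$. For a word $\sigma$ of length $k-1<N$, let $I_{\sigma0}$ and $I_{\sigma1}$ be the left and right halves of the $k$-window of $I_\sigma$. The intervals of level $k$ have length $\ell_k$, integer endpoints and disjoint interiors.

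For $\sigma\in\{0,1\}^N$, let $z_\sigma$ be the midpoint of $I_\sigma$. These points are integers, they appear in lexicographic order, and
$$
z_\sigma=z_{0^N}+\sum_{k=1}^N\sigma_k\ell_k. \tag{6}
$$

**Corollary 1.** *Let $P=P_1\times\dots\times P_k$, with $1\le k\le N$ and $\emptyset\ne P_i\subseteq\{0,1\}$. The function $\nu^{k+1}_{\{I_\sigma:\,\sigma\in P\}}$ has a program of length $\mathcal O(k)$. Consequently, a function $L_v$ can have $2^{\Omega(n)}$ convex breakpoints and $2^{\Omega(n)}$ concave breakpoints in a network with one breakpoint in $(0,D)$.*

*Proof.* At level $i$, apply Lemma 2 once for each element of $P_i$, and take the minimum of the results. For the second claim, take $P=\{0,1\}^N$, which gives $2^N$ notches, and apply Lemma 1. □

So the decomposition into few concave ranges used in [12] has no analogue for $L_v$. We now use the notches to evaluate formulas.

**Definition 2.** A function $h$ *encodes* a set $Z$ of integers of $[0,W]$ with *margin* $\eta\in(0,1/2]$ if

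- $h\le0$ everywhere and $h=0$ on $Z$, and
- $h(x)\le-\eta$ whenever $|x-z|\ge1/4$ for all $z\in Z$.

Any smaller positive number is then also a margin.

**Lemma 3.** *Let $\psi$ be a formula on $N$ variables in conjunctive normal form. One can construct in polynomial time a program whose last function encodes $Z(\psi)=\{z_\sigma:\sigma\text{ satisfies }\psi\}$ with margin $1/(4N+4)$.*

*Proof.* Discard tautological clauses, and take the minimum of the following functions.

(a) The affine functions $x-z_{0^N}$ and $z_{1^N}-x$.

(b) For each $k=1,\dots,N$, the function $\nu^{k+1}_{\mathcal G_k}$, where
$$
\mathcal G_k=\big\{[z_{\sigma01^{N-k}},\,z_{\sigma10^{N-k}}]:\ \sigma\in\{0,1\}^{k-1}\big\}.
$$
Each of these intervals lies in the $k$-window of $I_\sigma$, at a relative position independent of $\sigma$. So Corollary 1 and Lemma 2 provide the function. Together, the families $\mathcal G_k$ consist of all intervals between consecutive points $z_\sigma$.

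(c) For each clause, the function $\nu^{N+1}_{\{I_\sigma:\,\sigma\text{ falsifies the clause}\}}$. The falsifying assignments form a product set, so Corollary 1 provides it.

The minimum is non-positive, and all listed functions are non-negative on $Z(\psi)$. If $x$ is at distance at least $1/4$ from every $z_\sigma$, a function of type (a) or (b) is at most $-1/(4N+4)$ at $x$. If $x$ is at distance less than $1/4$ from some $z_\sigma\notin Z(\psi)$, a function of type (c) is at most $-3/(4N+4)$ at $x$. □

One further operation handles both quantifiers. For an integer $a\ge0$, write
$$
Y\triangleleft_aZ=\{y\in Y:\ Z\cap[y-a,y]\neq\emptyset\}.
$$
In particular, $Y\triangleleft_0Z=Y\cap Z$.

**Lemma 4.** *Let $f$ encode $Y$ and $h$ encode $Z$, both with margin $\eta$, and let $s=2\eta/(2a+1)$. Then $\min\{f,\ \Phi_sh+sa\}$ encodes $Y\triangleleft_aZ$ with margin $s/2$.*

*Proof.* Note that $s\le1$ and $s/2\le\eta$. The function is non-positive because $f$ is. At a point of $Y\triangleleft_aZ$, we have $f=0$ and $\Phi_sh\ge-sa$, so the function vanishes.

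Let $x$ be at distance at least $1/4$ from $Y\triangleleft_aZ$. If $x$ is at distance at least $1/4$ from $Y$, then $f(x)\le-\eta$ and we are done. Otherwise, $|x-k|<1/4$ for an integer $k$ with $Z\cap[k-a,k]=\emptyset$. We show that, for every $y\in[0,x]$,
$$
h(y)-s(x-y)+sa\le-s/2 .
$$

If $y$ is at distance at least $1/4$ from $Z$, the left-hand side is at most $-\eta+sa=-s/2$.

Otherwise, $|y-z|<1/4$ for some $z\in Z$. Then $z<k+1/2$, so $z\le k$, and therefore $z\le k-a-1$. This gives $x-y>a+1/2$, and the inequality follows from $h(y)\le0$. □

**Theorem 3.** ADA *is PSPACE-hard under the restrictions of Theorem 1.1.*

*Proof.* Consider a formula $Q_1\sigma_1\cdots Q_N\sigma_N\,\psi$, with $Q_k\in\{\exists,\forall\}$ and $\psi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [16].

For $0\le k\le N$, let $Z_k$ be the set of points $z_{\sigma1^{N-k}}$, with $\sigma\in\{0,1\}^k$, such that $Q_{k+1}\sigma_{k+1}\cdots Q_N\sigma_N\,\psi$ is true when the first $k$ variables are set to $\sigma$. For $k\ge1$ and $b\in\{0,1\}$, let
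$$
Y_k^b=\{z_{\sigma b1^{N-k}}:\ \sigma\in\{0,1\}^{k-1}\}.
$$
Lemma 3 encodes $Z_N=Z(\psi)$. It also encodes each $Y_k^b$, which is defined by unit clauses.

The points of $Y_k^0\cup Y_k^1$ occupy the same relative position in distinct intervals of level $k$, so they are at least $\ell_k$ apart. By (6), $Y_k^1=Y_k^0+\ell_k$. Hence, for $y\in Y_k^1$, the interval $[y-\ell_k,y]$ meets $Y_k^0\cup Y_k^1$ exactly in its two endpoints. These correspond to the two values of $\sigma_k$ after a common prefix. Since $Z_k\subseteq Y_k^0\cup Y_k^1$, we obtain
$$
Z_{k-1}=\begin{cases}Y_k^1\triangleleft_{\ell_k}Z_k&\text{if }Q_k=\exists,\\[2pt] (Y_k^1\cap Z_k)\triangleleft_{\ell_k}(Y_k^0\cap Z_k)&\text{if }Q_k=\forall.\end{cases}
$$

We concatenate the programs, sharing the single function $h_1$, and apply Lemma 4 at most $3N$ times. This gives a function $h$ that encodes $Z_0$ with margin
$$
\eta=\frac1{4N+4}\prod_{k=1}^N\frac1{2\ell_k+1}.
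$$
Since $\log\ell_k=\mathcal O(N\log(N+1))$, all constants have polynomial length.

End the program with $\Phi_0h+\eta$, whose value at $W$ is $\eta+\max h$. If the formula is true, then $Z_0\ne\emptyset$ and this value is $\eta>0$. If it is false, then $Z_0=\emptyset$ and the value is at most $0$. By Lemma 1, the resulting instance of ADA is positive exactly when the formula is false. As PSPACE is closed under complement, the result follows. □

Theorem 3 and Propositions 7 to 9 prove Theorem 1.

## A Proof of Proposition 6

We reduce from PARTITION [8]. Given positive integers $a_1,\dots,a_N$ with even sum $2S$, it asks whether some subfamily has sum $S$. Let $K=(3N+9)^{\lceil1/\varepsilon\rceil}$. We build a network in which $W^{\rm fix}\ge K$ if the answer is positive, and $W^{\rm fix}<3$ otherwise.

**The network.** The nodes are $o=0,1,\dots,k=d$, with $k=K(N+2)$. An arc from $j$ to $j+1$ is specified by a bounded *displacement* $\phi$, and its travel time is $\Delta+\phi(t-j\Delta)$. The constant $\Delta$ exceeds every $|\phi|$. The *position* at node $j$ and time $t$ is $x=t-j\Delta$. An arc maps $x$ to $x+\phi(x)$, and a wait adds to $x$. We set $D=k\Delta+2K$, so the position starts at $0$ and must end at most at $2K$.

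Let $r_{[l,l']}$ be the continuous function that equals $0$ up to $l$, equals $1$ from $l'$ on, and is affine in between. The network is a series of $K$ blocks. Block $i$ uses the constants $c=2i$ and $U=U_i=2K(6S+1)^{K-i}$. It consists, in order, of

- an opening arc, with $\phi=5SU\,r_{[c,\,c+1]}$;
- for each $j=1,\dots,N$, two parallel arcs with $\phi=Ua_j(1-r)$ and $\phi=Ua_jr$, where $r=r_{[c+3SU,\,c+5SU]}$;
- a closing arc, with $\phi=-SU-5SU\,r_{[c+SU,\,c+1+6SU]}$.

All slopes are at least $-1$, and the instance has polynomial size for fixed $\varepsilon$.

**Crossing a block.** Fix a path through a block, and let $\alpha$ be the sum of the $a_j$ for which it uses the first of the two parallel arcs. Let $x$ be the position at departure on the opening arc, $w$ the total wait at the inner nodes, and $x'$ the position on arrival at the end of the block.

(i) *If $x\ge c+1$ and $\alpha\le S$, then $x'=x+w+U(S-\alpha)$.* Indeed, $r=1$ at every parallel arc. The closing arc is entered at $x+w+5SU+U(2S-\alpha)\ge c+1+6SU$, where its displacement is $-6SU$.

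(ii) *If $x\le c$ and $w\le U$, then $x'\le x+w+U(\alpha-S)$.* Indeed, the position stays at most $c+U+2SU\le c+3SU$, so $r=0$ at every parallel arc. The closing arc is entered at $x+w+U\alpha$, and its displacement is at most $-SU$.

(iii) *If $x\ge0$ and $\alpha>S$, then $x'\ge c$.* By consistency, it suffices to consider $x=w=0$. The closing arc is then entered at $U\alpha\ge SU+U\ge SU+c$, and it maps $SU+c$ to $c$.

(iv) *In all cases, $x'\ge x-6SU$,* since only the closing arc has a negative displacement.

By (ii), the path with $\alpha=0$ in every block meets the deadline without waits, so $W^{\rm fix}$ is defined.

**Positive instances.** Choose $\alpha=S$ in every block, and let $W=K$, which is at most every $U_i$. Each block satisfies $x'\le x+w+1$. This follows from (ii) if $x\le c$. If $x>c$, it follows from (i) applied to $x+1$ and from consistency. The final position is thus at most $W+K=2K$.

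**Negative instances.** Take any path and let $W=3$. No block has $\alpha=S$.

If every block has $\alpha>S$, then by (iii) the path reaches $d$ without waits at a position of at least $2K$. The budget left at $d$ then violates the deadline.

Otherwise, let $i$ be the first block with $\alpha<S$. By (iii), it is reached without waits at a position of at least $2(i-1)$. The adversary spends its whole budget there, so $x\ge2i+1$, and (i) gives $x'\ge3+U_i$. By (iv), the final position is at least
$$
3+U_i-6S\sum_{i'>i}U_{i'}=3+2K .
$$
Hence $W^{\rm fix}<3$.

**Conclusion.** We have $n\le K(N+3)$, so $K/n^{1-\varepsilon}\ge K^{\varepsilon}/(N+3)\ge3$. A path with the stated guarantee therefore has tolerance at least $3$ exactly when the PARTITION instance is positive. Proposition 3 tests this in polynomial time. □

## B Proof of Lemma 1

Every function of a program is piecewise linear and $1$-Lipschitz. For $\Phi_sh$, this holds because $\Phi_sh(x)+sx$ is the running maximum of $h(x)+sx$, so the slopes of $\Phi_sh$ lie in $[-s,1]$. We also have $h\le\Phi_sh\le\max h$.

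Let $H$ be $1+W$ plus the sum of the absolute values of all intercepts and additive constants of the program. Then $|h_j|\le H$ for all $j$. Set
$$
\Delta=2H,\qquad D=(2q+2)\Delta,\qquad\theta_j=D-2j\Delta,\qquad\xi=\frac{\rho}{8q+8},
$$
and let $g_j(\omega)=(1+\xi)\omega+\xi h_j(\omega)$. The slopes of $g_j$ lie in $[1,1+2\xi]$. On $[0,W]$, we have $g_j\le3H<\theta_j$.

We create a node $j$ for each function $h_j$, specify the arcs as in Remark 2, and prove by induction that $L_j=\theta_j-g_j$ on $[0,W]$. It suffices to prove $\bar L_j=\theta_j-g_j$. Indeed, $\bar L_j(y)+y$ is then non-increasing, so (3) gives $L_j=\bar L_j$.

**The function $h_1$ and affine functions.** Extend $h_j$ and $g_j$ to $\mathbb R$ by their formulas. Add one arc $(j,d)$ with
$$
F^{-1}(y)=\theta_j-g_j(D-y).
$$
Then $\bar L_j(\omega)=F^{-1}(D-\omega)=\theta_j-g_j(\omega)$. At time $F^{-1}(D)=\theta_j-\xi h_j(0)\in[0,D]$, the travel time is at least $2\Delta-H\ge\Delta$. For $j>1$, the map $F$ is affine. For $j=1$, it is convex, with a single breakpoint at $\theta_1-W/2\in(0,D)$.

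**The case $h_j=\min\{h_i+c,\,h_{i'}+c'\}$.** Add arcs $(j,i)$ and $(j,i')$ with constant travel times $\theta_i-\theta_j+\xi c$ and $\theta_{i'}-\theta_j+\xi c'$. Both are at least $\Delta$, and
$$
\bar L_j=\theta_j-\min\{g_i+\xi c,\ g_{i'}+\xi c'\}=\theta_j-g_j .
$$

**The case $h_j=\Phi_sh_i$.** Let $\gamma=1+\xi-\xi s\in[1,1+\xi]$ and $\theta'=\theta_j+\Delta$. Add a node $j'$ and two arcs, with
$$
F_{jj'}(t)=\theta'+(t-\theta_j)/\gamma,\qquad F_{j'i}(t)=\theta_i+\gamma(t-\theta').
$$
Their travel times are at least $\Delta$ at times $\theta_j$ and $\theta'$ respectively. We have $\bar L_{j'}=\theta'-g_i/\gamma$. Moreover,
$$
g_i(y)+\gamma(\omega-y)=(1+\xi)\omega+\xi\big(h_i(y)-s(\omega-y)\big).
$$
Hence (3) gives
$$
L_{j'}(\omega)=\theta'-\frac1\gamma\max_{0\le y\le\omega}\{g_i(y)+\gamma(\omega-y)\}=\theta'-\frac{g_j(\omega)}\gamma,
$$
and so $\bar L_j=\theta_j-g_j$.

**The origin.** Add an arc $(o,q)$ with constant travel time $\theta_q-(1+\xi)W\ge\Delta$. Then $L_o=\bar L_o=(1+\xi)W-g_q$, so $L_o(W)=-\xi h_q(W)$. By Proposition 2, the instance is positive if and only if $h_q(W)\le0$.

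**Validity.** For every arc, $F(t)-t$ has slopes in $[-2\xi,2\xi]\subseteq[-\rho,\rho]$, and it is at least $\Delta$ at some point of $[0,D]$. Since $2\xi D\le\Delta/2$, it is positive on all of $[0,D]$, as Remark 2 requires. The network is acyclic and has out-degrees at most two. Only the arc $(1,d)$ has a breakpoint in $(0,D)$. □

## C Proof of Proposition 9

The case $W=0$ is a shortest path problem. For $W>0$, Proposition 1 reduces ADA to comparing $W$ with $B_o(0)$. We compute the functions in (2) without storing them.

Represent a continuous piecewise linear function on $[0,D]$ by a sorted list of points of its graph that includes both ends and all breakpoints. Coordinates are fractions, not necessarily reduced. Starting from $B_d$, recurrence (2) requires at most $2m+n$ operations of three kinds.

- *Composition with $F_e$.* The new abscissas are $0$, $D$, the breakpoints of $F_e$, and the unique preimages of old abscissas, all restricted to $[0,D]$.
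- *Maximum of two functions.* The new abscissas are those of both lists, and at most one crossing point between any two consecutive ones.
- *Passing from $\bar B$ to $B$.* Let $f(t)=t+\bar B(t)$, with listed abscissas $t_i$. On $[t_i,t_{i+1}]$, we have $t+B(t)=\min\{f(t),\min_{j>i}f(t_j)\}$. So at most one abscissa is added in each interval.

Each operation multiplies the largest number of points in a list by at most a constant, counting the input functions among the lists. Each new coordinate results from a bounded number of arithmetic operations on earlier numbers, so the largest encoding length also grows by at most a constant factor. The total length of all lists is therefore at most $2^{P}$, where $P$ is polynomial in the input size.

View each operation as a transducer that copies the instance and the existing lists, and appends one new list. It loops over a bounded number of indices, and it evaluates or compares arithmetic expressions of bounded size in fractions. Integer addition, multiplication and comparison take logarithmic space. Each transducer thus works in space logarithmic in the length of its input, that is, in space $\mathcal O(P)$.

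We compose the transducers in the usual way, recomputing each intermediate bit when it is requested. The recursion has depth $\mathcal O(m+n)$, including the final comparison with $W$. The total space is $\mathcal O((m+n)P)$. □

## References

[1] E. Bartolini, D. Goeke, M. Schneider, and M. Ye. The robust traveling salesman problem with time windows under knapsack-constrained travel time uncertainty. *Transportation Science*, 2021. doi:10.1287/trsc.2020.1011.

[2] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

[3] T. Depian, C. Kern, S. Röder, S. Terziadis, and M. Wallinger. Network navigation with online delays is PSPACE-complete. arXiv:2308.12265, 2023.

[4] J. Fearnley, R. Ibsen-Jensen, and R. Savani. One-clock priced timed games are PSPACE-hard. In *LICS*, 2020. arXiv:2001.04458.

[5] L. Foschini, J. Hershberger, and S. Suri. On the complexity of time-dependent shortest paths. *Algorithmica*, 68(4):1075–1097, 2014.

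[6] E. Füchsle, H. Molter, R. Niedermeier, and M. Renken. Delay-robust routes in temporal graphs. In *STACS*, 2022. arXiv:2201.05390.

[7] E. Füchsle, H. Molter, R. Niedermeier, and M. Renken. Temporal connectivity: coping with foreseen and unforeseen delays. In *SAND*, 2022. arXiv:2201.05011.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] E. He, N. Boland, G. Nemhauser, and M. Savelsbergh. Time-dependent shortest path problems with penalties and limits on waiting. *INFORMS Journal on Computing*, 33(3), 2021.

[10] I. Malheiros, M. Poss, V. Nesello, and A. Subramanian. The robust time-dependent vehicle routing problem with time windows and budget uncertainty. Preprint.

[11] J. Omer and M. Poss. Time-dependent shortest path with discounted waits. *Networks*, 74(3):287–301, 2019.

[12] J. Omer and M. Poss. A polynomial algorithm for minimizing travel time in consistent time-dependent networks with waits. Version of September 1, 2020.

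[13] A. Orda and R. Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. *Journal of the ACM*, 37(3):607–625, 1990.

[14] A. A. Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[16] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, pages 1–9, 1973.
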